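# Untested Acceleration Steps for Variance Reduced Stochastic Optimization Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid scheme of Sadeghi and Giselsson interleaves a proximal variance reduced method, such as SAGA or L-SVRG, with steps of a fast local method. A fast step is accepted if its length is at most $D$ times the current residual and if the new point passes a merit test with summable thresholds. We show that waiting can replace the merit test. Arbitrary, even adversarial, steps of this length may be taken once in about $K$ stochastic iterations. With a slightly randomized waiting time, the least safe $K$ is $(1+o(1))D$ as $D\to\infty$, in every dimension. No $K\le D$ is safe.

Under the original assumptions and step sizes, the iterates have finite expected length and converge almost surely to a solution. We obtain an $o(1/k)$ objective rate, and a linear rate under quadratic growth. With a longer waiting time, tested and untested steps can be mixed. This strengthens the original convergence theorem for the residual merit function and closes a gap in its proof.

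## 1 Introduction

The subject of this paper is the problem

$$
\underset{x\in\mathbb R^d}{\text{minimize}}\quad \Phi(x):=F(x)+g(x),\qquad F=\tfrac1N\sum_{i=1}^N f_i, \tag{1}
$$

with smooth convex terms $f_i$ and a closed convex regularizer $g$. Variance reduced methods such as SAGA [9] and L-SVRG [11] solve (1) with cheap iterations. Quasi-Newton methods and Anderson acceleration [1] are often much faster near a solution, but can fail far from one [12].

Sadeghi and Giselsson [17] combine the two kinds of methods. A variance reduced *basic method* runs until an *acceleration method* proposes a point that passes two tests. The *step test* bounds the length of the step by $D$ times the current residual. The *merit test* requires the residual at the $j$-th accepted point to be $O(j^{-1-\delta})$. Their main result [17, Theorem 5.2] states almost sure (a.s.) convergence of the iterates, without a rate.

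Most other safeguards also control the quality of the new point. They do so through summable residual thresholds [21], objective decrease [12], a line search [5], or comparison with a certified sequence [10]. The blind updates of SuperMann [20] are not tested, but each requires a previous reduction of the residual by a fixed factor. Conditions on the norm of a deviation alone appear in [2, 16] for deterministic forward–backward methods. They are related to the relative error criterion of [18], which uses a corrective projection. We know of no earlier result that allows a variance reduced method to take long, arbitrary steps at a fixed frequency with no test of their outcome.

We prove such a result. Let $\rho$ be the smallest update probability of a stored gradient, so that $\rho=1/N$ for SAGA with uniform sampling.

1. The merit test can be deleted if acceleration steps are separated by about
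$$K=(1+\varepsilon)D+O\big((1+D^{2/3})/\rho\big)$$
basic steps. The hidden constant depends only on $\varepsilon$ and the margin in the step size condition. The coefficient of $D$ cannot be reduced to one.
2. The iterates then have finite expected length, and satisfy sublinear and linear rate estimates for every acceleration method.
3. For a larger $K$, depending on the dimension, one may also accept every step that passes the two tests of [17]. Any summable thresholds are allowed, and summability is necessary.

Sections 2 and 3 fix the notation and the basic method. Section 4 gives the scheme, and Section 5 states the results. Section 6 contains examples that show their sharpness, and Section 7 concludes. The proofs are in Appendix A.

## 2 Preliminaries

We write $\partial g$ for the subdifferential and $\operatorname{prox}_{\lambda g}$ for the proximal mapping, which is nonexpansive. For a positive definite $\Gamma$, we set $\|z\|_\Gamma^2=\langle z,\Gamma z\rangle$. A convex function $f$ with $L$-Lipschitz gradient satisfies [4, Theorem 18.15]

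$$
\tfrac1{2L}\|\nabla f(x)-\nabla f(w)\|^2\le f(x)-f(w)-\langle\nabla f(w),x-w\rangle\le\tfrac L2\|x-w\|^2. \tag{2}
$$

We use optional stopping for nonnegative supermartingales, and the following form of the Robbins–Siegmund theorem [15]. If $X_b,Y_b\ge0$ are adapted, $\mathbb E_bX_{b+1}\le X_b+Y_b$, and $\sum_bY_b<\infty$ a.s., then $X_b$ converges a.s.

## 3 Problem formulation and basic method

The hypotheses are those of [17].

**Assumption 3.1.** Each $f_i:\mathbb R^d\to\mathbb R$ is convex with $L_i$-Lipschitz gradient, $L_i>0$. The function $g$ is proper, closed and convex. The solution set $\mathcal X^\star$ of (1) is nonempty.

The state is $z=(x,y)$, where $y=(y_1,\dots,y_N)$ stores gradients. Put $\bar y=\frac1N\sum_iy_i$ and $\nabla f=(\nabla f_1,\dots,\nabla f_N)$. A *basic step* draws an index $i$ with probability $p_i>0$, and indicators $\omega_l\in\{0,1\}$ with $\mathbb P(\omega_l=1)=\rho_l>0$. It then moves to $z'=(x',y')$, where

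$$
x'=\operatorname{prox}_{\lambda g}\Big(x-\lambda\Big(\frac{\nabla f_i(x)-y_i}{Np_i}+\bar y\Big)\Big),\qquad y_l'=y_l+\omega_l(\nabla f_l(x)-y_l). \tag{3}
$$

The index and the indicators may be dependent, so SAGA and L-SVRG are included. Throughout, as in [17], $0<\lambda<\min_i Np_i/(2L_i)$. Define

$$
\beta=1-\max_i\frac{2\lambda L_i}{Np_i}\in(0,1),\qquad \rho=\min_i\rho_i,
$$

$$
\|z\|_\Gamma^2=\|x\|^2+\sum_i\frac{\lambda\|y_i\|^2}{N\rho_iL_i},\qquad |y|^2=\sum_i\frac{\lambda\|y_i\|^2}{NL_i}.
$$

We abbreviate $\|(0,y)\|_\Gamma$ to $\|y\|_\Gamma$, so that $|y|\le\|y\|_\Gamma\le\rho^{-1/2}|y|$. The primal–dual residual and the merit function are

$$
\bar{\mathcal R}z=\big(x-\operatorname{prox}_{\lambda g}(x-\lambda\bar y),\ y-\nabla f(x)\big),\qquad V(z)=\|\bar{\mathcal R}z\|_\Gamma .
$$

Both are Lipschitz continuous. With $\iota(w)=(w,\nabla f(w))$, the zero set of $\bar{\mathcal R}$ is $\iota(\mathcal X^\star)$.

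We compare (3) with the proximal gradient mapping $\mathcal Tw=\operatorname{prox}_{\lambda g}(w-\lambda\nabla F(w))$. Let

$$
\varphi=2\lambda(\Phi-\min\Phi),\qquad r(w)=\|w-\mathcal Tw\|,\qquad s(w)=\lambda\operatorname{dist}(0,\partial\Phi(w))\in[0,\infty].
$$

The next proposition collects deterministic estimates. They are essentially known; see [6], and [19] for the argument behind (iii).

**Proposition 3.1.** *For all $w,u\in\mathbb R^d$ and $n\ge1$, the following hold.*

*(i) $\mathcal T$ is nonexpansive, $r(w)\le s(w)$, and $s(\mathcal Tw)^2\le r(w)^2-|\nabla f(\mathcal Tw)-\nabla f(w)|^2$.*

*(ii) $\varphi(\mathcal Tw)+\|\mathcal Tw-u\|^2\le\varphi(u)+\|w-u\|^2$. If $s(w)<\infty$, then $\varphi(w)\le\varphi(u)+2s(w)\|w-u\|$.*

*(iii) $n\varphi(\mathcal T^nw)+\|\mathcal T^nw-u\|^2+n(n-1)s(\mathcal T^nw)^2\le n\varphi(u)+\|w-u\|^2$.*

*(iv) $n(n-1)s(\mathcal T^nw)^2\le\|w-u\|^2+n^2s(u)^2$.*

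*In particular, $\varphi$, $r$ and $s$ do not increase along orbits of $\mathcal T$.*

## 4 Hybrid acceleration scheme

Fix $D>0$, thresholds $\tau_j\ge0$, and integers $K,m$ with $1\le m\le K/2$. Suppose that $j$ candidates have been accepted. The step test and the merit test for a new candidate $z^+$ are, respectively,

$$
\|z^+-z^k\|_\Gamma\le D\,V(z^k), \tag{4}
$$

$$
V(z^+)\le\tau_j. \tag{5}
$$

**Algorithm 1.** Choose $z^0$ and set $k=j=0$. For $b=0,1,\dots$, perform the following *cycle*.

1. Draw $W_b$ uniformly from $\{K-m+1,\dots,K\}$.
2. For $t=0,\dots,W_b$:
   - Let the acceleration method propose a candidate $z^+$, or pass.
   - If there is a candidate satisfying (4), and either $t=W_b$ or (5) holds, set $z^{k+1}=z^+$, increase $k$ and $j$ by one, and end the cycle.
   - Otherwise, if $t<W_b$, compute $z^{k+1}$ from $z^k$ by (3) and increase $k$ by one.

**Description of the algorithm.** The acceleration method is any measurable rule that uses the past and its own randomness. Each waiting time $W_b$, and each sample $(i,\omega)$, is independent of everything that precedes it. The choice $m=1$ gives a constant waiting time.

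**Safeguard conditions and merit function.** The merit test is waived once $W_b$ basic steps have been taken. We say that the merit test is *switched off* if the alternative (5) is deleted. A cycle then consists of $W_b$ basic steps and one candidate, which only has to satisfy (4). The acceptance decision uses no function value or gradient at the candidate.

At the other extreme, the acceleration method may propose exactly the candidates that the scheme of [17] would accept, and pass otherwise. Thus every run of that scheme with merit function $V$ is a run of Algorithm 1, whatever $K$ and $m$ are.

## 5 Convergence results

**Notation.** For a state $z$ and a point $w\in\mathbb R^d$, let

$$
Q(z,w)=\Big(\|z-\iota(w)\|_\Gamma^2+\frac{3\,r(w)^2}{\beta\rho^2}\Big)^{1/2},\qquad U(z)=\min_wQ(z,w).
$$

Both functions are 1-Lipschitz in $z$ for $\|\cdot\|_\Gamma$. The minimum is attained by continuity and coercivity, and we always select minimizers measurably. The relation $X\lesssim Y$ means $X\le cY$ with $c$ depending only on $\beta$.

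The first theorem extends the Lyapunov inequality of [17, Theorem 5.1] (see also [8, 14]). The fixed solution used there is replaced by an arbitrary proximal gradient orbit, and no error term accumulates.

**Theorem 5.1.** *Let Assumption 3.1 hold, and let $z'$ be obtained from $z$ by (3). For every $w$ there is a number $\zeta\ge0$ such that*

$$
\mathbb E\,Q(z',\mathcal Tw)^2\le Q(z,w)^2-\zeta, \tag{6}
$$

$$
(V(z)-r(w))_+^2\lesssim\frac\zeta\rho,\qquad \mathbb E\,U(z')^2\lesssim\frac\zeta\rho+\frac{r(w)^2}{\rho^2}. \tag{7}
$$

Our main result is the following.

**Theorem 5.2.** *Let Assumption 3.1 hold, let $0<\lambda<\min_iNp_i/(2L_i)$, and let $\varepsilon>0$. There are finite constants $\kappa=\kappa(\varepsilon,\beta)$ and $K_1=K_1(d,D,\beta,\rho)$ with the following property. Suppose that either*

*(a) the merit test is switched off and*

$$
K\ge(1+\varepsilon)D+2m+\frac\kappa\rho\Big(1+\frac D{\sqrt{\rho m}}\Big), \tag{8}
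$$

*or (b) $\sum_j\tau_j<\infty$ and $K\ge K_1$.*

*Then, for every acceleration method, Algorithm 1 satisfies*

$$
\mathbb E\sum_{k=0}^\infty\Big(V(z^k)+\|z^{k+1}-z^k\|_\Gamma\Big)<\infty. \tag{9}
$$

*The iterates converge a.s. and in mean to $\bar z=(\bar x,\nabla f(\bar x))$, where $\bar x$ is a random point of $\mathcal X^\star$. Moreover, $\min_{l\le k}V(z^l)=o(1/k)$ a.s.*

**Remark 5.1.** For $m=\lceil D^{2/3}/\rho\rceil$, the right-hand side of (8) is $(1+\varepsilon)D+O((1+D^{2/3})/\rho)$. Example 6.1 shows that convergence can fail whenever $K\le D$. For fixed $\beta$ and $\rho$, the least safe $K$ is therefore $(1+o(1))D$ as $D\to\infty$. With a constant waiting time, $K=O((1+D)\rho^{-3/2})$ suffices, which still has the optimal order in $D$.

**Corollary 5.1.** *The conclusions of Theorem 5.2 hold for the scheme of [17] with merit function $V$, for every $D$, every inner loop length, and all summable thresholds.*

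This follows from case (b) and the last paragraph of Section 4.

**Remark 5.2.** The proof of [17, Theorem 5.2] uses summability of $V(z^k)$ over the accepted steps $k$. The merit test bounds $V(z^{k+1})$ at these steps. It does not bound $V(z^k)$ when $z^k$ comes from a basic step. Corollary 5.1 closes this gap for the merit function used in the experiments of [17]. For the general merit functions admitted in that theorem, the conclusion can fail (Example 6.3).

**Theorem 5.3.** *In case (a) of Theorem 5.2, $\Phi(\mathcal Tx^k)-\min\Phi=o(1/k)$ a.s. Suppose in addition that $\Phi-\min\Phi\ge\frac\mu2\operatorname{dist}(\cdot,\mathcal X^\star)^2$ for some $\mu>0$. Then there are $c=c(\varepsilon)>0$ and a constant $C$, independent of $k$ and of the acceleration method, such that*

$$
\mathbb E\|z^k-\bar z\|_\Gamma\le C\exp\Big(-\frac{c\,k}{K+1/(\lambda\mu)}\Big).
$$

For example, take SAGA with uniform sampling, $L=\max_iL_i$, $\lambda=1/(4L)$ and fixed $D$. We may choose $K=O(N)$. The exponent then has the order $k/(N+L/\mu)$ known for SAGA itself [9].

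## 6 Examples

**Example 6.1 (the waiting time must exceed $D$).** Let $K\le D$, with arbitrary $m$ and sampling probabilities. Take $d=1$, $g=0$ and $f_i=L_ih$, where $h(x)=x^2/2$ for $|x|\le1$ and $h(x)=|x|-1/2$ otherwise. Start at $z^0=\iota(K+1)$, and put $\gamma=\frac\lambda N\sum_iL_i\le\frac12$.

While $x\ge1$, a basic step leaves $y$ unchanged and subtracts $\gamma$ from $x$, and $V=\gamma$. After $W_b\le D$ steps, the candidate $z^0$ satisfies (4). Proposing it at the end of every cycle prevents convergence.

**Example 6.2 (the thresholds must be summable).** Take $d=2$, $N=1$, $g=0$, $f_1(x)=x_1^2/2$ and $L_1=\rho_1=1$. For $a>0$, consider the state with $x=((1-\lambda)a,x_2)$ and $y=(a,0)$. Its merit is $\lambda\sqrt{1+\lambda}\,a$, and a basic step replaces $a$ by $(1-\lambda)a$.

Let $\tau_j$ be nonincreasing with $\sum_j\tau_j=\infty$, and start at such a state with $V(z^0)\ge\tau_0$. Whenever $V(z^k)\le\tau_j$, propose to increase $x_2$ by $DV(z^k)$. Otherwise pass. Every proposal passes both tests, there are infinitely many of them, and $V(z^k)\ge(1-\lambda)\tau_j$ throughout. Hence $x_2^k\to\infty$.

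**Example 6.3 (general merit functions).** For the same problem, let $\widetilde V(z)=V(z)+\mathbf 1_{\{y\ne\nabla f(x)\}}$. This function meets the hypotheses of [17, Theorem 5.2]. Run the scheme of [17] with $\widetilde V$, with $x_1^0>0$, and with the candidates $z^+=\iota(x^k+(0,D/2))$.

After a basic step, $\widetilde V(z^k)\ge1$. If only finitely many candidates were accepted, then $\widetilde V(z^+)\to0$ and $\|z^+-z^k\|_\Gamma\to D/2$, so another candidate would pass both tests. Thus infinitely many are accepted, and $x_2^k\to\infty$.

## 7 Conclusion

A variance reduced method tolerates arbitrary steps of length $D$ times the residual, provided that they are about $(1+o(1))D$ iterations apart, and the leading term is exact. We do not claim that the lower order terms in (8) are optimal. When tested and untested steps are mixed, our waiting time $K_1$ grows rapidly with the dimension. Whether (8) suffices in that case remains open.

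## Appendix A

### A.1 Proof of Proposition 3.1

Summing $2\lambda L_i\le Np_i$ gives $\lambda\bar L\le\frac12$, where $\bar L=\frac1N\sum_iL_i$ is a Lipschitz constant of $\nabla F$. The Cauchy–Schwarz inequality and (2) yield

$$
\|\lambda\bar y\|\le|y|,\qquad |\nabla f(x)-\nabla f(w)|^2\le\lambda\langle\nabla F(x)-\nabla F(w),x-w\rangle\le\|x-w\|^2. \tag{10}
$$

Hence $G=\mathrm{Id}-\lambda\nabla F$ satisfies

$$
\|Gx-Gw\|^2\le\|x-w\|^2-|\nabla f(x)-\nabla f(w)|^2,
$$

and $\mathcal T$ is nonexpansive. The bound on $s(\mathcal Tw)$ follows because $Gw-G\mathcal Tw\in\lambda\partial\Phi(\mathcal Tw)$. If $v\in\partial\Phi(w)$, then $w=\operatorname{prox}_{\lambda g}(Gw+\lambda v)$, so $r(w)\le\lambda\|v\|$. This proves (i).

The first inequality in (ii) is the standard proximal gradient inequality for $\lambda\le1/\bar L$ [6, Lemma 3.5]. The second is the subgradient inequality.

For (iii), put $v=w-\mathcal Tw$ and $\delta=\lambda(\nabla F(\mathcal Tw)-\nabla F(w))$. Apply the lower bound in (2) to $F$ at $\mathcal Tw$, and use $Gw-\mathcal Tw\in\lambda\partial g(\mathcal Tw)$. This gives

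$$
\varphi(w)-\varphi(\mathcal Tw)\ge2\|v\|^2+2\langle\delta,v\rangle+\|\delta\|^2=\|v\|^2+\|Gw-G\mathcal Tw\|^2\ge2s(\mathcal Tw)^2.
$$

Therefore $\varphi(\mathcal T^tw)\ge\varphi(\mathcal T^nw)+2(n-t)s(\mathcal T^nw)^2$ for $1\le t\le n$. Summing the first inequality in (ii) along the orbit proves (iii).

Finally, if $s(u)<\infty$, then (ii) gives $n\varphi(u)-n\varphi(\mathcal T^nw)\le n^2s(u)^2+\|\mathcal T^nw-u\|^2$. Together with (iii), this proves (iv). ∎

### A.2 Proof of Theorem 5.1

Write $w'=\mathcal Tw$, $r=r(w)$, and

$$
\mathbf a=\nabla f(x)-\nabla f(w),\qquad \mathbf b=y-\nabla f(w),\qquad \mathbf c=\nabla f(w')-\nabla f(w).
$$

Let $A=\lambda\langle\nabla F(x)-\nabla F(w),x-w\rangle$, so that $A\ge|\mathbf a|^2$. Put

$$
e=\lambda\Big(\frac{\mathbf a_i-\mathbf b_i}{Np_i}+\bar{\mathbf b}\Big),\qquad q=(x-x')-(w-w')-e.
$$

The vector $q$ is the difference of the subgradients of $\lambda g$ at $x'$ and $w'$ supplied by the two proximal steps. Thus $\langle q,x'-w'\rangle\ge0$. Define

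$$
\zeta=\tfrac\beta2\big(A+|\mathbf b|^2\big)+\mathbb E\|q\|^2+2\mathbb E\langle q,x'-w'\rangle .
$$

*Proof of (6).* We have $\mathbb Ee=\lambda\bar{\mathbf a}$. Since a variance is at most the second moment,

$$
\mathbb E\|e\|^2\le\sum_i\frac{2\lambda^2}{N^2p_i}\big(\|\mathbf a_i\|^2+\|\mathbf b_i\|^2\big)\le(1-\beta)\big(|\mathbf a|^2+|\mathbf b|^2\big).
$$

Squaring the identity $x'-w'+q=x-w-e$ now gives

$$
\mathbb E\big[\|x'-w'\|^2+\|q\|^2+2\langle q,x'-w'\rangle\big]\le\|x-w\|^2-2A+(1-\beta)\big(|\mathbf a|^2+|\mathbf b|^2\big). \tag{11}
$$

For $\mathbf b'=y'-\nabla f(w)$, the update (3) gives

$$
\mathbb E\|\mathbf b'\|_\Gamma^2=\|\mathbf b\|_\Gamma^2+|\mathbf a|^2-|\mathbf b|^2,\qquad |\mathbb E\mathbf b'|^2\le|\mathbf a|^2+|\mathbf b|^2.
$$

The cross term in $\mathbb E\|\mathbf b'-\mathbf c\|_\Gamma^2$ is at most $2\rho^{-1}|\mathbb E\mathbf b'||\mathbf c|$. By Young's inequality,

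$$
\mathbb E\|y'-\nabla f(w')\|_\Gamma^2\le\|\mathbf b\|_\Gamma^2+|\mathbf a|^2-|\mathbf b|^2+\tfrac\beta2\big(|\mathbf a|^2+|\mathbf b|^2\big)+\frac{3|\mathbf c|^2}{\beta\rho^2}. \tag{12}
$$

Proposition 3.1(i) gives $|\mathbf c|^2\le r^2-r(w')^2$. Adding (11) and (12) and using $|\mathbf a|^2\le A$ proves (6).

*The first bound in (7).* Let $P=\operatorname{prox}_{\lambda g}(x-\lambda\bar y)$. Then

$$
\bar{\mathcal R}z-(w-w',0)=(q+e+x'-P,\ \mathbf b-\mathbf a).
$$

Since $\|x'-P\|\le\lambda\|\mathbf a_i-\mathbf b_i\|/(Np_i)$, each of $q$, $e$ and $x'-P$ has second moment $\lesssim\zeta$. Also $\|\mathbf b-\mathbf a\|_\Gamma^2\lesssim\zeta/\rho$. The triangle inequality gives the bound.

*The second bound in (7).* The affine function

$$
\ell(v)=\lambda F(w)+\lambda\langle\nabla F(w),v-w\rangle+\lambda g(w')+\langle Gw-w',v-w'\rangle
$$

lies below $\lambda\Phi$, and its slope $w-w'$ has norm $r$. By convexity and (2),

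$$
B:=\lambda\Phi(x')-\ell(x')\le A+|\mathbf a|\,\|x'-x\|+\tfrac14\|x'-x\|^2+\langle q,x'-w'\rangle .
$$

The definition of $q$ gives $\mathbb E\|x'-x\|^2\lesssim\zeta+r^2$. Hence $\mathbb EB\lesssim\zeta+r^2$.

Take $v=\operatorname{prox}_{(\lambda/\rho)\Phi}(x')$. Then $\rho(x'-v)\in\lambda\partial\Phi(v)$, so $r(v)\le\rho\|x'-v\|$. By (2),

$$
\rho\|x'-v\|^2+\tfrac12|\nabla f(x')-\nabla f(v)|^2\le\lambda\Phi(x')-\lambda\Phi(v)\le B+r\|x'-v\|.
$$

It follows that $\rho\|x'-v\|^2+|\nabla f(x')-\nabla f(v)|^2\le2B+r^2/\rho$. Moreover, (3) and (10) give $|y'-\nabla f(x')|\le|\mathbf b-\mathbf a|+\|x'-x\|$. Insert these estimates into

$$
U(z')^2\le Q(z',v)^2\lesssim\|x'-v\|^2+\rho^{-1}\big(|y'-\nabla f(x')|^2+|\nabla f(x')-\nabla f(v)|^2\big)
$$

and take expectations. ∎

We record one consequence. Since $\zeta\le Q(z,w)^2$ and $r(x)\le2V(z)$, there is $C_0=C_0(\beta,\rho)$ such that, for $z=(x,y)$,

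$$
C_0^{-1}V(z)\le U(z)\le Q(z,x)\le C_0V(z). \tag{13}
$$

### A.3 Lemmas for proof of Theorem 5.2

**Lemma A.1.** *Let $\tilde z^t$ be generated by basic steps only, with $\tilde z^0=z$. For every $u\in\mathbb R^d$ and every integer $J\ge1$,*

$$
\mathbb E\,U(\tilde z^J)^2\lesssim\frac{Q(z,u)^2}{\rho J}+\frac{r(u)^2}{\rho^2}. \tag{14}
$$

*If $\rho J\ge2$, then*

$$
\mathbb E\,U(\tilde z^{3J})^2\lesssim\frac{Q(z,u)^2}{(\rho J)^2}+\frac{r(u)^2}{\rho^2}. \tag{15}
$$

*Proof.* Using a minimizer of $Q(\tilde z^t,\cdot)$ in (6) shows that $\mathbb EU(\tilde z^t)^2$ is nonincreasing. Now apply Theorem 5.1 to the pairs $(\tilde z^t,\mathcal T^tu)$. The corresponding numbers $\zeta_t$ satisfy $\sum_t\mathbb E\zeta_t\le Q(z,u)^2$. Averaging the second bound in (7) over $t<J$ gives (14).

For (15), let $w$ minimize $Q(\tilde z^J,\cdot)$. Then $\|w-\mathcal T^Ju\|\le2Q(\tilde z^J,\mathcal T^Ju)$. Proposition 3.1(iv), the bound $s(\mathcal T^Ju)\le r(u)$, and (6) give

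$$
\mathbb E\,r(\mathcal T^Jw)^2\lesssim Q(z,u)^2/J^2+r(u)^2.
$$

By (6), also $\mathbb EQ(\tilde z^{2J},\mathcal T^Jw)^2\le\mathbb EU(\tilde z^J)^2$. Apply (14) conditionally at time $2J$, with the point $\mathcal T^Jw$, to get

$$
\mathbb E\,U(\tilde z^{3J})^2\lesssim\frac{\mathbb EU(\tilde z^J)^2}{\rho J}+\frac{Q(z,u)^2}{(\rho J)^2}+\frac{r(u)^2}{\rho^2}.
$$

Bounding the first term by (14) proves (15). ∎

Let $t_b$ be the value of $k$ at the start of cycle $b$, so that $1\le t_{b+1}-t_b\le K+1$. Let $\mathbb E_b$ be the expectation given the history before $W_b$ is drawn. Fix $x^\star\in\mathcal X^\star$, and put $\alpha=\varepsilon/(1+\varepsilon)$.

**Lemma A.2.** *There is $\kappa(\varepsilon,\beta)$ for which the following holds in case (a). There are an integer $n\ge K/4$ and adapted sequences $u_b\in\mathbb R^d$ and $\xi_b\ge0$, with $u_0=x^\star$ and $\xi_0=\frac2\alpha\|z^0-\iota(x^\star)\|_\Gamma$, such that*

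$$
n\,s(u_b)\le\xi_b,\qquad Q(z^{t_b},u_b)\le\xi_b,\qquad \mathbb E_b\|u_{b+1}-u_b\|\le5\xi_b. \tag{16}
$$

*Moreover, $\mathcal E_b=(n+1)\varphi(u_b)+\xi_b^2$ satisfies*

$$
\mathbb E_b\mathcal E_{b+1}\le\mathcal E_b-\tfrac\alpha2\xi_b^2. \tag{17}
$$

*Proof.* Let $\kappa_0\ge2$ be chosen below. Set

$$
\kappa=8\kappa_0,\qquad \Lambda=1+\frac D{\sqrt{\rho m}},\qquad J=\Big\lceil\frac{\kappa_0\Lambda}\rho\Big\rceil,\qquad n=K-m-3J.
$$

Condition (8) gives $n\ge(1+\varepsilon)D+m+J$. Hence $D\le(1-\alpha)n$, $J\le n$ and $K\le4n$. Also $W_b-3J\ge n+1$.

We construct $u_b$ and $e_b\ge0$ with $Q(z^{t_b},u_b)\le Ds(u_b)+e_b$, starting from $u_0=x^\star$ and $e_0=Q(z^0,x^\star)$. We then define

$$
\xi_b^2=n^2s(u_b)^2+(2e_b/\alpha)^2 .
$$

This implies $Q(z^{t_b},u_b)\le(1-\alpha/2)\xi_b$, so the first two bounds in (16) hold.

Consider cycle $b$, and write $\|X\|_2=(\mathbb E_b\|X\|^2)^{1/2}$. Let $\tilde z^t$ be the basic iterates from $z^{t_b}$, continued with auxiliary samples after $W=W_b$ steps. Conditionally on the history, they are independent of $W$. Let $w$ minimize $Q(\tilde z^{3J},\cdot)$, and define

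$$
u_{b+1}=\mathcal T^{W-3J}w,\qquad e_{b+1}=Q(\tilde z^W,u_{b+1})+D\big(V(\tilde z^W)-r(u_{b+1})\big)_+.
$$

Whether or not a candidate is accepted, $\|z^{t_{b+1}}-\tilde z^W\|_\Gamma\le DV(\tilde z^W)$. Thus $Q(z^{t_{b+1}},u_{b+1})\le Ds(u_{b+1})+e_{b+1}$, as required.

Since $r(u_b)\le\xi_b/J$, inequality (15) gives

$$
\|U(\tilde z^{3J})\|_2\lesssim\frac{\xi_b}{\rho J}\le\frac{\xi_b}{\kappa_0\Lambda}.
$$

Apply Theorem 5.1 to the pairs $(\tilde z^t,\mathcal T^{t-3J}w)$ for $t\ge3J$, and average over the $m$ possible values of $W$. We obtain

$$
\|Q(\tilde z^W,u_{b+1})\|_2\le\|U(\tilde z^{3J})\|_2,\qquad \big\|(V(\tilde z^W)-r(u_{b+1}))_+\big\|_2\lesssim\frac{\|U(\tilde z^{3J})\|_2}{\sqrt{\rho m}}.
$$

Furthermore, $\|w-\mathcal T^{3J}u_b\|\le U(\tilde z^{3J})+Q(\tilde z^{3J},\mathcal T^{3J}u_b)$. With (6), these estimates give a constant $c=c(\beta)$ such that

$$
\|e_{b+1}\|_2\le\frac c{\kappa_0}\xi_b,\qquad \|w-\mathcal T^{3J}u_b\|_2\le\Big(1-\frac\alpha2+\frac c{\kappa_0}\Big)\xi_b. \tag{18}
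$$

Use Proposition 3.1(iii) with $n+1$ steps from $w$ and with $u=\mathcal T^{3J}u_b$. Since $\varphi$ and $s$ do not increase along orbits,

$$
(n+1)\varphi(u_{b+1})+n^2s(u_{b+1})^2\le(n+1)\varphi(u_b)+\|w-\mathcal T^{3J}u_b\|^2.
$$

Choose $\kappa_0=\kappa_0(\varepsilon,\beta)$ so large that

$$
\Big(1-\frac\alpha2+\frac c{\kappa_0}\Big)^2+\Big(\frac{2c}{\alpha\kappa_0}\Big)^2\le1-\frac\alpha2 .
$$

Then (18) proves (17). Finally, nonexpansiveness gives $\|u_{b+1}-u_b\|\le\|w-\mathcal T^{3J}u_b\|+Kr(u_b)$. The conditional expectation of the right-hand side is at most $\xi_b+4\xi_b$. ∎

Inequality (17) makes $\xi_b$ square summable. To obtain summability we need a geometric estimate. Its potential adapts the mean width argument for self-contracted curves [13, 7], which was applied to the exact proximal gradient method in [6]. Induction on the dimension is also used for chasing nested convex bodies [3].

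**Lemma A.3.** *For every $d\ge0$ and $\eta>0$ there is $M=M(d,\eta)$ with the following property. If $\psi_0\le\dots\le\psi_n$ are convex 1-Lipschitz functions on $\mathbb R^d$ and $x_0,\dots,x_{n-1}\in\mathbb R^d$, then*

$$
\sum_{k<n}(\psi_{k+1}-\psi_k)(x_k)\le\eta\sum_{k<n-1}\|x_{k+1}-x_k\|+M\max_{k<n}(\psi_n-\psi_0)(x_k).
$$

*Proof.* For $d=0$, take $M=1$. For $d\ge1$, put $M'=M(d-1,\eta/2)$, $A=4M'/\eta$ and $\theta=1/(2A)$. For integers $a<b$, let

$$
H(a,b)=\sum_{a\le k<b}(\psi_{k+1}-\psi_k)(x_k),\qquad \ell(a,b)=\sum_{a\le k<b-1}\|x_{k+1}-x_k\|,
$$

$$
\Delta(a,b)=\max_{a\le k<b}(\psi_b-\psi_a)(x_k).
$$

Partition $[0,n)$ from the left into intervals $[a,b)$, each time taking the largest $b\le n$ with $\ell(a,b)\le A\Delta(a,b)$. The value $b=a+1$ always qualifies. If $b<n$, then $A\Delta(a,b)\le A\Delta(a,b+1)<\ell(a,b+1)$. Therefore

$$
\sum_{[a,b)}\Delta(a,b)\le\ell(0,n)/A+\Delta(0,n). \tag{19}
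$$

Fix one interval, and abbreviate its quantities to $H,\ell,\Delta$. Choose $v_{li}\in\partial\psi_l(x_i)$ for $a\le l\le b$ and $a\le i<b$. Their convex hull $\mathcal C$ lies in the unit ball $\mathbb B$.

*Case 1: there are a unit vector $\nu$ and a number $\gamma$ with $|\langle v,\nu\rangle-\gamma|\le\theta$ for all $v\in\mathcal C$.* Write $x_i=w_i+c_i\nu$ with $w_i\perp\nu$ for $a\le i<b$, and set $c_b=c_{b-1}$. For $w\perp\nu$ and $a\le k\le b$, define

$$
\chi_k(w,c)=\max_{a\le l\le k,\ a\le i<b}\big\{\psi_l(x_i)+\langle v_{li},w+c\nu-x_i\rangle\big\}-\gamma c,
$$

$$
\hat\psi_k(w)=\chi_k(w,c_k)+\theta\sum_{a\le l<k}|c_{l+1}-c_l|.
$$

The functions $\chi_k$ increase with $k$, are $\theta$-Lipschitz in $c$, and satisfy $\chi_k(w_i,c_i)=\psi_k(x_i)-\gamma c_i$. The functions $\hat\psi_k$ are convex and 1-Lipschitz on $\nu^\perp$, and

$$
\hat\psi_{k+1}(w)-\hat\psi_k(w)\ge\chi_{k+1}(w,c_k)-\chi_k(w,c_k)\ge0.
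$$

At $w=w_k$, the middle expression equals $(\psi_{k+1}-\psi_k)(x_k)$. Also $(\hat\psi_b-\hat\psi_a)(w_i)\le\Delta+2\theta\ell\le2\Delta$. The induction hypothesis gives

$$
H\le\eta\ell/2+2M'\Delta\le\eta A\Delta .
$$

By (19), these intervals contribute at most $\eta\ell(0,n)+\eta A\Delta(0,n)$ in total.

*Case 2: $\mathcal C$ lies in no such slab.* We can choose $d+1$ points of $\mathcal C$ successively, each at distance more than $\theta$ from the affine hull of its predecessors. Thus $\operatorname{vol}\mathcal C\ge\theta^d/d!$.

Define the following quantities, which are common to all intervals:

$$
\psi_k^*(v)=\max_{0\le i<n}\{\langle v,x_i\rangle-\psi_k(x_i)\},\qquad I_k=\int_{\mathbb B}\psi_k^*(v)\,dv .
$$

The functions $\psi_k^*$ decrease with $k$, and $I_0-I_n\le\operatorname{vol}(\mathbb B)\Delta(0,n)$.

Let $x_i$ attain $\Delta$. For all $x$ and all $v\in\mathcal C$,

$$
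\psi_b(x)\ge\psi_a(x_i)+\Delta+\langle v_{bi},x-x_i\rangle,\qquad \psi_b(x)\ge\psi_a(x_i)-2\ell+\langle v,x-x_i\rangle .
$$

The second inequality holds for each generator of $\mathcal C$ by monotonicity and the Lipschitz bound, and it extends by convexity. Combine the two inequalities with weights $1-t$ and $t=1/(2+4A)$. Since $\ell\le A\Delta$, this gives $\psi_b^*\le\psi_a^*-\Delta/2$ on the set $(1-t)v_{bi}+t\mathcal C\subset\mathbb B$. Hence

$$
I_a-I_b\ge\frac{(t\theta)^d}{2\,d!}\,\Delta .
$$

On the other hand,

$$
H=\psi_b(x_{b-1})-\psi_a(x_a)+\sum_{a\le k<b-1}\big(\psi_{k+1}(x_k)-\psi_{k+1}(x_{k+1})\big)\le\Delta+2\ell\le(1+2A)\Delta .
$$

These intervals therefore contribute at most $2\,d!\,(1+2A)(t\theta)^{-d}\operatorname{vol}(\mathbb B)\Delta(0,n)$ in total. Adding the two cases completes the induction. ∎

**Lemma A.4.** *Let $\eta>0$.*

*(i) If $a_l=2^{-l}a_0>0$ and $s(v_l)\le a_l$ for $0\le l\le L$, then*

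$$
\sum_{l\le L}\frac{\varphi(v_l)}{a_l}\le4\eta\sum_{l<L}\|v_{l+1}-v_l\|+4M(d,\eta)\max_{l\le L}\operatorname{dist}(v_l,\mathcal X^\star).
$$

*(ii) There are $\bar a,B>0$ such that $s(v)\le\bar a$ implies $\operatorname{dist}(v,\mathcal X^\star)\le\eta\|v-x^\star\|+B$.*

*Proof.* (i) Put $c_l=\max_{l\le i\le L}\varphi(v_i)$, $c_{L+1}=0$, and $\psi_l=\operatorname{dist}(\cdot,\{\varphi\le c_l\})$. Then $\psi_l(v_l)=0$. If $c_l>c_{l+1}$, then $c_l=\varphi(v_l)$. Proposition 3.1(ii) therefore gives $c_l-c_{l+1}\le2a_l\psi_{l+1}(v_l)$ for every $l\le L$. Consequently,

$$
\sum_l\frac{\varphi(v_l)}{a_l}\le\sum_l\frac{c_l}{a_l}\le2\sum_l\frac{c_l-c_{l+1}}{a_l}\le4\sum_l(\psi_{l+1}-\psi_l)(v_l).
$$

Now apply Lemma A.3.

(ii) Otherwise there are points $v_i$ with $s(v_i)\to0$ and $\operatorname{dist}(v_i,\mathcal X^\star)>\eta R_i+i$, where $R_i=\|v_i-x^\star\|\to\infty$. Along a subsequence, $\nu_i=(v_i-x^\star)/R_i$ converges to some $\nu$. For fixed $t\ge0$ and large $i$, convexity gives

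$$
\varphi(x^\star+t\nu_i)\le t\varphi(v_i)/R_i\le2t\,s(v_i)\to0.
$$

Since $\varphi$ is closed, $x^\star+t\nu\in\mathcal X^\star$ for all $t\ge0$. Thus $\operatorname{dist}(v_i,\mathcal X^\star)\le R_i\|\nu_i-\nu\|$, a contradiction. ∎

### A.4 Proof of Theorem 5.2

*Reduction to the starts of the cycles.* By (3) and (4), every step has length at most a constant times $V(z^k)$. The function $V$ is Lipschitz, and a cycle has at most $K+1$ steps. There is thus a deterministic constant $C_1$ with

$$
\sum_{t_b\le k<t_{b+1}}\big(V(z^k)+\|z^{k+1}-z^k\|_\Gamma\big)\le C_1V(z^{t_b}). \tag{20}
$$

To prove (9), it suffices to show that $\mathbb E\sum_bV(z^{t_b})<\infty$. The remaining claims follow from (9). Indeed, finite expected length gives convergence a.s. and in mean. Summability of $V(z^k)$ gives $V(\bar z)=0$ and $\min_{l\le k}V(z^l)=o(1/k)$.

**Case (a).** By (13) and (16), it suffices to prove $\mathbb E\sum_b\xi_b<\infty$. If $\xi_0=0$, then $z^0$ is a zero of $\bar{\mathcal R}$ and the iterates are constant. Assume therefore that $\xi_0>0$.

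By (17), $\mathbb E\sum_b\xi_b^2<\infty$. Hence the stopping times

$$
T_l=\min\{b:\xi_b\le a_l\},\qquad a_l=2^{-l}\xi_0,
$$

are a.s. finite. Put $v_l=u_{T_l}$ and $Y_L=\mathbb E\sum_{b<T_L}\xi_b$. Each $Y_L$ is finite, because $\xi_b\le\xi_b^2/a_L$ for $b<T_L$.

Summing (17) from $T_l$ onwards gives

$$
\tfrac\alpha2\,\mathbb E\sum_{b\ge T_l}\xi_b^2\le(n+1)\mathbb E\varphi(v_l)+a_l^2.
$$

For $T_l\le b<T_{l+1}$ we have $\xi_b\le2\xi_b^2/a_l$. It follows that

$$
Y_L\le\frac{4(n+1)}\alpha\,\mathbb E\sum_{l\le L}\frac{\varphi(v_l)}{a_l}+\frac{8\xi_0}\alpha. \tag{21}
$$

By (16), $\mathbb E\sum_{l<L}\|v_{l+1}-v_l\|\le5Y_L$. Apply Lemma A.4(ii) with a parameter $\eta'$, and choose $l_0$ with $a_{l_0}\le\bar a$. Since $v_0=x^\star$ and $s(v_l)\le a_l$,

$$
\mathbb E\max_{l\le L}\operatorname{dist}(v_l,\mathcal X^\star)\le5Y_{l_0}+5\eta'Y_L+B.
$$

Lemma A.4(i) and (21) now give

$$
Y_L\le\frac{80(n+1)}\alpha\big(\eta+M(d,\eta)\eta'\big)Y_L+B',
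$$

where $B'<\infty$ does not depend on $L$. Choose first $\eta$ and then $\eta'$ so that the coefficient of $Y_L$ is at most $\frac12$. Then $Y_L\le2B'$ for all $L$.

Every index $b$ with $\xi_b>0$ precedes some $T_L$, unless $\xi$ has vanished earlier. In the construction of Lemma A.2, $\xi_b=0$ forces $s(u_b)=0$, hence $\mathcal E_b=0$, and then (17) makes all later $\xi$ vanish a.s. Monotone convergence therefore gives $\mathbb E\sum_b\xi_b\le2B'$. The dimension affects this bound, but not condition (8).

**Case (b).** In this part, $\mathbb E_b$ is also conditioned on $W_b$. The letter $C$ denotes constants that depend only on $D,\beta,\rho$. Assume $K\ge8$, and write $x_b=x^{t_b}$ and $V_b=V(z^{t_b})$.

Let $\sigma_b\le W_b$ be the number of basic steps in cycle $b$, and let $\mathbf 1_b$ be the indicator of $\{\sigma_b=W_b\}$. A cycle with $\mathbf 1_b=0$ ends with a step satisfying (5). Hence

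$$
\sum_b(1-\mathbf 1_b)V_{b+1}\le\sum_j\tau_j. \tag{22}
$$

Optional stopping in (6), together with (13), gives $\mathbb E_bQ(z^{t_b+\sigma_b},\mathcal T^{\sigma_b}x_b)^2\le CV_b^2$. Put $\delta_b=\|x_{b+1}-\mathcal T^{\sigma_b}x_b\|$. By (4) and (13),

$$
\mathbb E_b\delta_b\le CV_b,\qquad \mathbb E_b\|x_{b+1}-x_b\|\le CKV_b. \tag{23}
$$

Define $S_b=\{\varphi\le\varphi(\mathcal T^{W_b}x_b)\}$ and $h_b=\operatorname{dist}(x_b,S_b)$. Then $h_b\le Kr(x_b)\le2KV_b$. Let $i=\lfloor W_b/2\rfloor$. Proposition 3.1(iii), with $u$ the projection of $x_b$ onto $S_b$, gives $r(\mathcal T^ix_b)\le Ch_b/K$.

Let $\tilde z^t$ be the basic iterates from $z^{t_b}$, continued with auxiliary samples after time $\sigma_b$. Using (6) up to time $i$, and (14) afterwards, we get

$$
\mathbb E_bU(\tilde z^{W_b})^2\le C\big(V_b^2/K+h_b^2/K^2\big).
$$

If $\mathbf 1_b=1$, then $V_{b+1}\le CU(\tilde z^{W_b})$ by (4) and (13). Put $P_b=\mathbb E_b\mathbf 1_b$. The Cauchy–Schwarz inequality and $h_b\le2KV_b$ give

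$$
\mathbb E_b[\mathbf 1_bV_{b+1}]\le\frac{CV_b}{\sqrt K}+C\Big(V_b\,\frac{P_bh_b}K\Big)^{1/2}\le\frac12V_b+\frac CK\,\mathbb E_b[\mathbf 1_bh_b], \tag{24}
$$

provided that $K$ is large enough.

It remains to bound $\sum_b\mathbf 1_bh_b$. Set $\Sigma_b=\sum_{a<b}\delta_a$ and

$$
\psi_b=\max\big(\{0\}\cup\{\Sigma_a+\operatorname{dist}(\cdot,S_a):a<b,\ \mathbf 1_a=1\}\big).
$$

These functions are convex, 1-Lipschitz and increasing in $b$. The mapping $\mathcal T$ is nonexpansive and maps each sublevel set of $\varphi$ into itself. Cycle $b$ therefore increases the distance to any such set by at most $\delta_b$. Also, $\operatorname{dist}(x_{a+1},S_a)\le\delta_a$ if $\mathbf 1_a=1$. It follows that $\psi_b(x_b)\le\Sigma_b$. Thus, for $b<L$,

$$
(\psi_{b+1}-\psi_b)(x_b)\ge\mathbf 1_bh_b,\qquad \psi_L(x_b)\le\operatorname{dist}(x^0,\mathcal X^\star)+2\Sigma_L .
$$

Let $Z_L=\mathbb E\sum_{b<L}V_b$. It is finite by (20) and the Lipschitz continuity of $V$. Lemma A.3 and (23) yield

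$$
\mathbb E\sum_{b<L}\mathbf 1_bh_b\le C\eta KZ_L+M(d,\eta)\big(\operatorname{dist}(x^0,\mathcal X^\star)+CZ_L\big).
$$

Summing (24) and using (22), we arrive at

$$
Z_L\le2V_0+2\sum_j\tau_j+C\Big(\eta+\frac{M(d,\eta)}K\Big)Z_L+\frac{CM(d,\eta)}K\operatorname{dist}(x^0,\mathcal X^\star).
$$

Choose $\eta$, and then $K_1$, so that the coefficient of $Z_L$ is at most $\frac12$ for all $K\ge K_1$. Then $Z_L$ is bounded, which completes the proof. ∎

### A.5 Proof of Theorem 5.3

By Section A.4, $\sum_b\xi_b<\infty$ a.s. The sequence $u_b$ is a.s. bounded, because $\|u_b-x^{t_b}\|\le\xi_b$. Since $\varphi(u_b)\le2s(u_b)\|u_b-x^\star\|$, it follows that $\sum_b\mathcal E_b<\infty$ a.s.

Inequality (17) gives $\mathbb E_b[(b+1)\mathcal E_{b+1}]\le b\mathcal E_b+\mathcal E_b$. By the Robbins–Siegmund theorem, $b\mathcal E_b$ converges a.s., and summability forces the limit to be zero.

For $t_b\le k<t_{b+1}$, the bounds (13), (16) and (20) give $\|x^k-u_b\|\le C\xi_b$. By Proposition 3.1(ii),

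$$
\varphi(\mathcal Tx^k)\le\varphi(u_b)+C^2\xi_b^2\le(1+C^2)\mathcal E_b.
$$

Since $k\le(K+1)(b+1)$, the first claim follows.

Under quadratic growth, $\lambda\mu\operatorname{dist}(u,\mathcal X^\star)^2\le\varphi(u)\le2s(u)\operatorname{dist}(u,\mathcal X^\star)$. Thus $\varphi(u)\le4s(u)^2/(\lambda\mu)$. With $n\ge K/4$, this gives $\mathcal E_b\le(1+32/(\lambda\mu K))\xi_b^2$. Inequality (17) then implies

$$
\mathbb E\xi_b^2\le\mathbb E\mathcal E_b\le\mathcal E_0\exp\Big(-\frac{\alpha b/2}{1+32/(\lambda\mu K)}\Big).
$$

Take $b=\lfloor k/(K+1)\rfloor$, so that $t_b\le k$ and $b\ge k/(2K)-1$. By (20),

$$
\mathbb E\|z^k-\bar z\|_\Gamma\le C\sum_{l\ge b}\mathbb E\xi_l\le C'\exp\Big(-\frac{\alpha k}{8\,(K+32/(\lambda\mu))}\Big).
$$

This is the second claim, with $c=\alpha/256$. ∎
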